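# Herding with Hidden Variables Is a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding replaces learning and sampling in a random field by one deterministic dynamical system for the weights. Which distribution does it sample when some variables are hidden? We show that it can be almost any function of the data. Take any estimator that is a pointwise limit of continuous estimators and gives one fixed configuration a probability bounded away from zero. We construct a finite model whose visible pseudo-samples follow this estimator exactly in the limit. One model serves all data distributions bounded away from the point masses, and almost all initial weights in a prescribed ball. In particular, unmodified herding can sample maximum entropy distributions exactly. Its time averages can also diverge for all such data while the weights remain bounded, and where they converge the limit cannot in general be computed from the model. The source of this behavior is an aging effect that already occurs with one visible and one hidden bit.

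## 1 Introduction

Herding was proposed by Welling [12] as an alternative to fitting a Markov random field and then sampling from it. The weights never converge. They move by additions and maximizations and emit "pseudo-samples" along the way. The extension to hidden variables in [13] came with a guarantee that features averaged over the pseudo-samples match features averaged over the imputed data, as long as the weights grow sublinearly. That paper also asked whether the dynamics has a unique attractor and a unique ergodic measure. Behind these questions lies a more basic one: does herding with hidden variables define a model of the data, and if so, which one?

Later work extended the moment matching guarantee through the perceptron cycling theorem [5]; see [3] for a survey. For fully observed models, the experiments in [1] indicate that herding recovers the maximum entropy distribution for independent bits but not in general. Entropic herding [15] addresses this by changing the algorithm so that it outputs distributions. Herded Gibbs sampling [2] starts from the conditional probabilities of a model that is already known. On the dynamical side, Volk [11] described the attractors of piecewise translations with the smallest nontrivial number of pieces, and noted that little is understood with more pieces.

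In this paper we show that hidden variables remove essentially every restriction on what herding can learn. A finite herding system can measure its own data distribution, run an arbitrary learning algorithm on the measurement, and steer its pseudo-samples toward the result.

Several ideas are borrowed. Simple dynamical systems can simulate Turing machines [9], and gradient descent on a specially designed network can emulate other training algorithms [14]. The digits of one real weight can store an infinite table [10]. Restarting a computation with ever more memory has been used to prescribe the limit measures of cellular automata [6]. Herding presents three obstacles of its own. It only translates, so it cannot magnify digits in order to read them. We do not choose its initial state. Finally, the update depends on the unknown data, and a data-case that coincides with the visible pseudo-sample contributes nothing to it.

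## 2 Herding and the Main Result

Let $x\in\{0,\dots,k\}$, $k\ge1$, enumerate the visible configurations and let $z$ range over a finite set of hidden configurations. A *model* assigns a finite-dimensional feature vector $g(x,z)$ to each pair. Let $p$ be the data distribution, for instance the empirical distribution of a finite dataset. The herding equations of [13] are

$$z^*_{xt}=\arg\max_z\langle w_{t-1},g(x,z)\rangle\quad\forall x, \tag{1}$$

$$(x_t,z_t)=\arg\max_{x,z}\langle w_{t-1},g(x,z)\rangle, \tag{2}$$

$$w_t=w_{t-1}+\sum_xp(x)\,g(x,z^*_{xt})-g(x_t,z_t). \tag{3}$$

We write $P_t$ for the empirical distribution of $x_1,\dots,x_t$, and $\|\cdot\|$ for the maximum norm.

For fixed $p$, the displacement $w_t-w_0$ lies in a countable set. Hence for Lebesgue almost every $w_0$ the orbit avoids any given countable family of hyperplanes. We always consider such orbits, so ties between different feature vectors never occur.

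Fix a rational $\delta\in(0,1/2]$ and define two sets of distributions,

$$\mathcal D=\{p:\ \max_xp(x)\le1-\delta\},\qquad \mathcal Q=\{q:\ q(0)\ge\delta\}.$$

One may think of $\Psi_n(p)$ below as the model produced by $n$ iterations of a learning algorithm.

**Theorem:** Let $\Psi_1,\Psi_2,\dots:\mathcal D\to\mathcal Q$ be continuous and let $\mathcal R>0$. There is a model, with a number of features depending only on $k$ and $\delta$, such that the following holds for every $p\in\mathcal D$ and almost every $w_0$ with $\|w_0\|\le\mathcal R$. The weights stay bounded, and $P_t$ has the same limit points as the polygonal path through $\Psi_1(p),\Psi_2(p),\dots$. In particular,

$$\Psi_n(p)\to q\quad\Longrightarrow\quad P_t\to q. \tag{4}$$

If the maps $\Psi_n$ are uniformly computable, then a model satisfying Eqn. 4 with all feature values in $\mathbb Q(\sqrt2)$ can be constructed effectively. Its size may depend on the algorithm.

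Here "uniformly computable" means that one algorithm provides, for every $n$, a modulus of continuity of $\Psi_n$ and arbitrarily accurate values at rational points. We record four consequences.

**Corollary 1:** For any statistics $\phi(x)$ there is a model for which $P_t$ converges to the maximum entropy distribution with moments $\mathbb E_p[\phi]$, for every $p\in\mathcal D$ for which that distribution lies in $\mathcal Q$. If $\phi$ is rational, features in $\mathbb Q(\sqrt2)$ suffice.

**Proof:** Let $\Psi_n(p)$ maximize the strongly concave function $\mathrm{Entropy}(q)-n\|\mathbb E_q[\phi]-\mathbb E_p[\phi]\|_2^2$ over $\mathcal Q$. Comparison with the maximum entropy distribution shows that every limit point matches the moments and has at least its entropy, so equals it. ∎

**Corollary 2:** Every measurable map $\Psi:\mathcal D\to\mathcal Q$ is the limit of $P_t$ in some model, for almost every $p$.

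**Proof:** By Lusin's theorem, $\Psi$ is an almost everywhere limit of continuous maps, which we project onto the convex set $\mathcal Q$. ∎

**Corollary 3:** There is a model in which, for every $p\in\mathcal D$, every distribution in $\mathcal Q$ is a limit point of $P_t$.

**Proof:** Take constant maps $\Psi_n$ whose values are dense in $\mathcal Q$. ∎

**Corollary 4:** Consider one visible bit and the dataset $\{0,1\}$. Given a model with features in $\mathbb Q(\sqrt2)$, it is undecidable whether $P_t(1)\to0$ or $P_t(1)\to1/2$, even under the promise that one of these holds for almost every $w_0$ in the unit ball.

**Proof:** Let $\Psi_n$ give $x=1$ probability $0$ if a given Turing machine halts within $n$ steps, and $1/2$ otherwise. ∎

The next section shows the underlying mechanism in a very small model. Sections 4–7 prove the theorem.

## 3 Aging

Let $x,z\in\{0,1\}$, let $g(x,z)=(xz,\ x(1-z))$ and let $p(1)=\alpha$. Eqn. 3 changes only the larger of the two weights. It adds $\alpha-1$ if that weight is positive and $\alpha$ otherwise. On the interval $I=(\alpha-1,\alpha]$ this is a circle rotation. So one weight rotates until it falls below the other, and then they exchange roles. The resting weight sinks toward the bottom of $I$, and exchanges become ever rarer.

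**Proposition 1:** For every irrational $\alpha$ and almost every $w_0\in I^2$, the time average of the data term in Eqn. 3 does not converge.

**Proof:** Measure each weight by its height above $\alpha-1$, and let $h_1,h_2$ be the initial heights. Let $q$ be a continued fraction denominator of $\alpha$, so that $j\alpha$ is farther than $1/(2q)$ from the integers for $0<j<q$. Let $U_q$ be the set of $(h_1,h_2)$ such that, for some $0\le i,j<q$,

$$0<\{h_2+j\alpha\}<\{h_1+i\alpha\}<1/(2q).$$

This is a disjoint union of $q^2$ triangles of area $1/(8q^2)$, whose positions equidistribute as $q\to\infty$. The points lying in infinitely many $U_q$ therefore fill at least $1/8$ of every square. By the Lebesgue density theorem they have full measure.

On $U_q$, the first weight to reach a height below $1/(2q)$ waits for the other. Both are there at time $i+j<2q$, and the first weight then stays the larger for at least $q$ steps. If the fraction of time during which it is the larger had a limit, that limit would thus be $1$. By symmetry it would also be $0$. The first coordinate of the averaged data term is $\alpha$ times this fraction. ∎

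The two averages compared in Proposition 1 of [13] can therefore both fail to converge, although their difference tends to zero. The example also shows that a bounded system can create smaller and smaller scales from a random start. We will use these scales as memory.

## 4 Tipi Functions

Call a function *conewise linear* if it is continuous, and linear on each of finitely many polyhedral cones covering the space. This class is closed under sums, maxima and minima. It contains the $\ell_1$ distance to a polyhedral cone, which we denote by $\mathrm{dist}$.

Put $E_x(w)=\max_z\langle w,g(x,z)\rangle$. Herding is gradient ascent with unit stepsize on the "Tipi function" $\sum_xp(x)E_x-\max_xE_x$. This function is stated to be concave in [13], but with hidden variables it need not be. In section 3 it equals $\alpha\max(w_1,w_2)$ on the negative quadrant. The standard representation of a piecewise linear function as a difference of convex ones [7] shows how much freedom there is.

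**Lemma 1:** Let $\Omega_0,\dots,\Omega_k$ be polyhedral cones with disjoint interiors that cover weight space. Let $h\ge0$ be conewise linear, positive almost everywhere, and zero on the boundary of every $\Omega_x$. Then there is a model for which, outside finitely many hyperplanes, herding at $w\in\Omega_x$ emits $x$ and moves to $w-(1-p(x))\nabla h(w)$.

**Proof:** Let $F_x$ be $0$ on $\Omega_x$ and $-h$ elsewhere. It is conewise linear. Choose normals $n_i$ to finitely many hyperplanes containing all kinks of all $F_x$, and put $\Phi=c\sum_i|\langle n_i,w\rangle|$. For large $c$ every kink of $\Phi+F_x$ is convex, so this function is the maximum of its linear pieces. List their gradients as the vectors $g(x,z)$, with repetitions if needed.

Then $E_x=\Phi+F_x$. For $w\in\Omega_x$ with $h(w)>0$, the maximum $\Phi$ of these functions is attained only by $x$. The update is $\sum_{x'}p(x')\nabla F_{x'}=-(1-p(x))\nabla h$. ∎

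Dividing the weights by $1-p(0)$ turns this dynamics into

$$w\leftarrow w-\lambda_x\nabla h(w)\quad(w\in\Omega_x),\qquad \lambda_x=\frac{1-p(x)}{1-p(0)}\in[\delta,1/\delta]. \tag{5}$$

Note that $\lambda_0=1$ and that $\lambda$ determines the data continuously:

$$p(x)=1-k\lambda_x\Big/\sum_{x'=0}^k\lambda_{x'}. \tag{6}$$

Multiplying all features by a positive constant rescales the orbits by that constant. It is therefore enough to prove the theorem for Eqn. 5 on some ball around the origin, however small.

Some restriction on the initial weights is unavoidable.

**Proposition 2:** Let $k=1$. For every model, with ties broken by a fixed order, there is an open set of initial weights on which, almost everywhere, either $x_t$ is constant or $P_t(1)/P_t(0)\to c\,p(1)/p(0)$. Here $0<p(1)<1$, and $c>0$ does not depend on $p$.

**Proof:** If $F=E_1-E_0$ vanishes on an open set, the weights do not move there. If $F$ has one strict sign almost everywhere, $x_t$ is constant. Otherwise there are adjacent cones, separated by a wall $\langle n,w\rangle=0$, on which $F=a\langle n,w\rangle>0$ and $F=b\langle n,w\rangle<0$ with $a,b>0$. The updates on the two sides are $-ap(0)n$ and $bp(1)n$. An orbit started near this wall and far from all others stays near it, which gives the claim with $c=b/a$. ∎

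## 5 Circle Machines

A *circle machine* has $d$ registers with values in $\mathbb R/\mathbb Z$, represented by $\theta\in[-1/2,1/2)^d$. It has finitely many nonzero integer linear forms $\langle a_i,\theta\rangle$, which include the coordinates. In one step it reads their sign vector $\sigma$, adds a vector $v_\sigma\in[-1/2,1/2]^d$ modulo 1, and *requests* the symbols in a set $S_\sigma\subseteq\{1,\dots,k\}$.

Any finite control can be stored in the signs of extra registers, because adding $1/2$ flips a sign. We reserve $k$ *mailbox* registers $m_1,\dots,m_k$, which enter no test other than their own sign. In this section we build a function $h$ that runs such a machine. The registers will be held, modulo 1, in weights $r\in\mathbb R^d$.

**One machine step.** We use three potentials, which *split*, *deliver* and *reduce*. For the sign vectors that occur on open sets, the points $\zeta_\sigma=\sum_i\sigma_ia_i$ are distinct vertices of the zonotope $\sum_i[-a_i,a_i]$. The origin is interior to this zonotope, so they lie on distinct rays. Choose polyhedral cones $\mathcal K_\sigma$ that pairwise meet only at $0$, with $\zeta_\sigma$ in the interior of $\mathcal K_\sigma$.

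Take $K$ so large that each box $\mathcal B_\sigma=K\zeta_\sigma+[-2,2]^d$ lies in the interior of $\mathcal K_\sigma$, and $\langle v-K\zeta_\sigma,r\rangle<-\|r\|_1/2$ on this box whenever $\|v\|\le1$. Let $c_*>0$ be a lower bound on the distance between $\mathcal B_\sigma$ and $\mathcal K_{\sigma'}$ for $\sigma\ne\sigma'$. Let $\mathcal K^x$ be the union of $\{0\}$ and the cones $\mathcal K_\sigma$ with $x\notin S_\sigma$. With further weights $e_1,\dots,e_k$, and $e^-=\max(-e,0)$, define

$$V_{\rm spl}=K\sum_i|\langle a_i,r\rangle|,\qquad V_{\rm red}=-\tfrac12\|r\|_1,$$

$$V_{\rm del}=\min\Big\{V_{\rm red},\ \min_\sigma\big[\langle v_\sigma-K\zeta_\sigma,r\rangle+\Lambda\,\mathrm{dist}(r,\mathcal K_\sigma)\big]\Big\}-\sum_{x=1}^k\min\{\beta e_x^-,\ \mathrm{dist}(r,\mathcal K^x)\}.$$

Here $\Lambda$ is so large that the first minimum equals $\langle v_\sigma-K\zeta_\sigma,r\rangle$ on $\mathcal B_\sigma$, whatever the vectors $v_\sigma$. Clearly $V_{\rm del}\le V_{\rm red}\le0\le V_{\rm spl}$. Unit gradient ascent steps act as follows.

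- Splitting adds $K\zeta_\sigma$ to $r$, where $\sigma$ is the sign vector of $r$.
- If $r\in\mathcal B_\sigma$ and $-c_*<\beta e_x<0$ for all $x$, delivering adds $v_\sigma-K\zeta_\sigma$ to $r$ and adds $\beta$ to each requested $e_x$.
- Reducing subtracts $\mathrm{sign}(r_i)/2$ from each $r_i$. An even number of reductions preserves $r$ modulo 1.

Let $L\ge1$ bound the sum of the norms of the three gradients with respect to $r$. It can be chosen independently of $\beta$ and of the $v_\sigma$.

**The clock.** The potentials take turns under the control of weights $u\in\mathbb R^T$, with mean $\bar u$:

$$\begin{aligned}H={}&A(\max_iu_i-\bar u)-V_{\rm del}-\min\{B(u_1-\min_{i>1}u_i)^+,\ V_{\rm red}-V_{\rm del}\}\\&-\min\{B(u_1-\max_{i>1}u_i)^+,\ V_{\rm spl}-V_{\rm red}\}.\end{aligned} \tag{7}$$

**The output.** Add weights $o_1,\dots,o_k$, and put $f_x=e_x+\kappa m_x$, where $m_x$ is the mailbox coordinate of $r$. Let $\Omega_0=\{f_1,\dots,f_k\le0\}$ and $\Omega_x=\{f_1,\dots,f_{x-1}\le0\le f_x\}$. Define

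$$h=\begin{cases}\min\{H,\ C|f_1|,\dots,C|f_k|\}&\text{on }\Omega_0,\\ \min\{\gamma|e_x|+G|o_x|,\ Df_x,\ C|f_1|,\dots,C|f_{x-1}|\}&\text{on }\Omega_x.\end{cases} \tag{8}$$

**The constants.** Fix an even integer $Q\ge40/\delta^2$. Choose positive rational constants in the following order:

$$T\ge5L+6\text{ an even integer},\qquad \rho=6T(L+1),\qquad B(B-2)>Ld\rho,\qquad \delta G^2/2\ge\rho,$$

$$A\ge4BT,\qquad A^2/(8T)>2L+2G^2/\delta+\rho,$$

$$C=3A^2/\delta,\qquad D=2C/\delta,\qquad \kappa=\delta^2/(20C),$$

$$\beta\le\min\Big\{\frac1D,\frac{c_*\delta}{3D},\frac1{10Q}\Big\},\qquad \nu=\frac D{\delta\beta},\qquad \gamma\le\min\Big\{\frac\delta D,\frac{\delta^2}{\nu(T+k)}\Big\}. \tag{9}$$

None of them depends on the vectors $v_\sigma$. Note that $D\kappa=\delta/10$.

Write $\mathrm{sp}(u)=\max_iu_i-\min_iu_i$. Since $\max_iu_i-\bar u\ge\mathrm{sp}(u)/T$,

$$H\ge(A/T-2B)\,\mathrm{sp}(u)\ge A\,\mathrm{sp}(u)/(2T). \tag{10}$$

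Hence $h$ satisfies the assumptions of Lemma 1. We next show that it behaves as intended, whatever the direction of the small initial weight vector.

## 6 Recurrence

From now on, constants in $O(\cdot)$ may depend on the constants of section 5.

**Proposition 3:** For every $p\in\mathcal D$ and almost every initial vector of norm at most $\gamma$, the orbit of Eqn. 5 is bounded. After a finite transient it consists of infinitely many *cycles*, each of which executes one machine step and emits $T$ zeros. These are interrupted by *bursts*. A burst of $x\ge1$ emits one zero followed by a run of $x$'s. The following properties hold.

**P1.** A burst of $x$ subtracts $\mu_x=\delta\lambda_x/10-\delta^2/20\in[\delta^2/20,1/10]$ from $m_x$. The sign of $m_x$ may be misread at the next reading. The machine is not otherwise affected.

**P2.** The run has length between $\delta/\gamma$ and $C/(\gamma\delta)+1$.

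**P3.** At least $10Q$ requests for $x$ separate two bursts of $x$. At most $\nu$ requests for $x$ can be made without such a burst.

**P4.** Over any $s$ consecutive cycles, let $R_x$ and $J_x$ count the requests and bursts of $x$, and let $Y_x$ count the emitted $x$'s. Then

$$Y_0=Ts+\sum_{x\ge1}J_x,\qquad Y_x=J_x+\frac{\beta R_x-(D\lambda_x-C)J_x}{\gamma\lambda_x}+O(1). \tag{11}$$

**Proof:** We name a step after the term that attains the minimum in Eqn. 8.

| Term | Name | Effect |
|---|---|---|
| $H$ | clock step | adds $-\nabla H$ to $(u,r,e)$ |
| $C\lvert f_x\rvert$, in $\Omega_{x'}$ | entry into $x$ | adds $C\lambda_{x'}(1,\kappa)$ to $(e_x,m_x)$ |
| $\gamma\lvert e_x\rvert+G\lvert o_x\rvert$ | slow step of $x$ | subtracts $\lambda_x(\gamma\,\mathrm{sign}\,e_x,\ G\,\mathrm{sign}\,o_x)$ from $(e_x,o_x)$ |
| $Df_x$ | exit from $x$ | subtracts $D\lambda_x(1,\kappa)$ from $(e_x,m_x)$ |

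A clock step moves $r$ by at most $L$. It changes $e_x$ only by adding $\beta$, and only if $e_x<0$.

Parts 1–3 below form one induction on time. We assume $\|r\|\le\rho$ at all earlier times. Parts 1 and 2 then describe the steps taken so far, and part 3 gives $\|r\|\le\rho$ at the present time.

*1. The clock.* Call a clock step a *slip* if one of the two outer minima in Eqn. 7 is attained by its first argument and that argument is positive. Any other clock step lowers the largest $u_i$ by $A$ relative to the rest. It splits if $u_1$ is the largest coordinate, delivers if $u_1$ is the smallest, and reduces otherwise.

A slip requires $0<B(u_1-u_i)\le V_{\rm spl}-V_{\rm del}\le Ld\rho$ for some $i$, and hence $0<u_1-u_i<B-2$. Before the first slip, every difference $u_1-u_i$ with $i>1$ is within 2 of a multiple of $A$. That slip adds between $B$ and $4B$ to each of them modulo $A$. They then lie in $[B-2,4B+2]$ modulo $A$, so there is no second slip.

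When $\mathrm{sp}(u)<A$, a step without a slip turns the largest coordinate into the smallest and keeps $\mathrm{sp}(u)<A$. The clock steps then repeat the pattern: split, deliver, $T-2$ reductions. We call this pattern a cycle. The slip leaves $\mathrm{sp}(u)<A+4B\le2A$. Afterwards each coordinate more than $A$ above the minimum is lowered once, so $\mathrm{sp}(u)<A$ again within $T$ clock steps. At any time, therefore, all but at most $5T$ of the clock steps so far belong to completed cycles.

It follows that $H\le2A^2+Ld\rho\le3A^2$. Also, if $\mathrm{sp}(u)<A/4$ before a clock step, then $\mathrm{sp}(u)\ge3A/4-4B\ge A/4$ after it. A clock step requires $H\le C|f_x|$, so Eqn. 10 gives:

(a) Of two successive clock steps, at least one starts with $C|f_x|\ge A^2/(8T)$ for all $x$.

*2. The bursts.* Entries start from $f_x<0$ and exits from $f_x>0$, while $\kappa|m_x|\le1$. The update rules thus give $|e_x|\le2D/\delta$ and $|o_x|\le G/\delta$. Consequently $\beta|e_x|<c_*$ and $\gamma|e_x|+G|o_x|\le2G^2/\delta$.

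With $H\le3A^2$, these bounds show that an entry or exit needs $|f_x|\le1$. An entry leaves $f_x\ge C\delta-1\ge1$, and an exit leaves $f_x\le1-2C<-1$.

The weight $o_x$ changes only in slow steps of $x$, and one of any two successive values has $|o_x|\ge G\delta/2$. A slow step requires $G|o_x|\le Df_x$. Hence:

(b) Of two successive slow steps of $x$, at least one starts with $Df_x\ge\rho$.

A slow step changes $Df_x$ by at most 1. So by (b), $Df_x\ge\rho-2$ from an entry until the next exit. During this period no clock step occurs and $De_x\ge\rho-2-\rho/10>0$. Each slow step of $x$ thus lowers $e_x$ by $\gamma\lambda_x$, and only finitely many can occur.

Before the first entry or exit of $x$ we have $|e_x|\le1/D$, so $C|f_x|\le D|f_x|<\rho$. By (a) and (b), this initial period contains at most one clock step and at most one slow step of $x$.

After an exit from $x$, nothing changes $f_x$ before the next clock step. Between successive clock steps, and before the first, each $x$ therefore has at most one entry, one exit and finitely many slow steps. These move $r$ by at most $1/10$, and clock steps keep occurring. Moreover, every $x$ has exited before the second clock step.

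From an exit until the next entry, only clock steps change $Cf_x$, each by at most $C\beta+C\kappa L\le L$. By (a), throughout this period

$$Cf_x\le-A^2/(8T)+2L<-2G^2/\delta-\rho.$$

Thus $e_x<0$, and the next entry into $x$ can occur only from $\Omega_0$. From the second clock step on, every interruption is therefore a burst: an entry from $\Omega_0$, slow steps of $x$, and an exit back to $\Omega_0$.

*3. The registers.* A reduction, together with the interruptions that follow it, takes $\|r\|$ to at most $\max\{\|r\|-0.4,\ 0.6\}$. Any other clock step with its interruptions adds at most $L+0.1$. Since $T\ge5L+6$, a cycle takes $\|r\|$ to at most $\max\{\|r\|-1,\ 0.6\}$. At most $5T$ clock steps lie outside completed cycles, so

$$\|r\|\le1.1+5T(L+0.1)\le\rho.$$

This closes the induction. The sum of the $u_i$ is conserved, so all weights are bounded.

*4. The properties.* Eventually every cycle starts with $\|r\|\le0.6$. All coordinates are then in $[-1/2,1/2]$, except possibly a mailbox that has just been moved. Splitting reads $\sigma$ and lands in $\mathcal B_\sigma$, and an interruption leaves $r$ in that box. The cycle therefore adds $v_\sigma$ modulo 1 and adds $\beta$ to the requested $e_x$. A burst adds $\kappa(C-D\lambda_x)=-\mu_x$ to $m_x$. This proves P1.

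We have $-2\le e_x<0$ before an entry and $0<e_x\le2$ before an exit. A burst thus has between $(C-4)/(\gamma\lambda_x)$ and $C/(\gamma\lambda_x)$ slow steps, which gives P2.

After an exit, $-D/\delta\le e_x\le2-2C$. Requests must raise $e_x$ to at least $-2$ before the next entry, and it stays negative until then. This gives P3.

Finally, the total change of $e_x$ over $s$ cycles is $\beta R_x+(C-D\lambda_x)J_x-\gamma\lambda_x(Y_x-J_x)$. It is bounded, which gives P4. ∎

## 7 Learning by Herding

It remains to program the circle machine. The program must work from an arbitrary state, since the transient is not under our control. Its size must also be independent of the constants in Eqn. 9, which are chosen after it. We meet the second requirement by storing everything that depends on those constants in one translation amount $\omega$.

**Counters.** We use two standard facts about rotation by $\sqrt2$. First, $j\sqrt2$ is farther than $1/(3|j|)$ from the integers for $j\ne0$. Second, there is an integer $c_0$ such that every orbit enters any arc of length $\ell$ within $c_0/\ell$ further steps.

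A resting register $y$ defines a *window* $(-\varepsilon,\varepsilon)$ with $\varepsilon=|y|$. On the orbits we consider, $\varepsilon>0$. The signs of $y\pm\theta_i$ tell whether $\theta_i$ is in the window. Place a register in the window, and increment or decrement it by adding $\pm\sqrt2$. As long as its count $j$ satisfies $|j|\le1/(6\varepsilon)$, it is in the window exactly when $j=0$. This is a counter with a zero test.

A finite control with finitely many counters can perform any computation [8]. Signs and bounded increments can be handled without delay by keeping signs and remainders in the control [4].

**Stages.** The machine works in stages of three phases.

1. *Reset.* Rotate a spare register $y'$ by $\sqrt2$ until $|y|/4<|y'|<|y|/2$, and exchange the roles of $y$ and $y'$. Rotate every counter into the new window. Then let one register rotate until it returns to the window, incrementing a counter once every $6c_0$ steps. The resulting count $M$ is at most $1/(6\varepsilon)$ and is of order $1/\varepsilon$.
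2. *Prepare.* For $M$ steps, carry out rounds $n=1,2,\dots$ as described below, and keep the result of the last completed round. No counter can overflow in this time.
3. *Sample.* Use that result until the stage ends.

A timer runs during phases 2 and 3. It has two registers, which are also placed in the window by the reset. The first rotates at every step, and the second rotates whenever the first is in the window. The stage ends when the second moves into the window.

From any state, the reset ends within $O(1/\varepsilon)$ steps and the timer within $O(1/\varepsilon^2)$ steps. So the machine always reaches the beginning of a stage. From then on each stage has length of order $\varepsilon^{-2}$, all but $O(1/\varepsilon)$ of which is spent sampling. Between stages $\varepsilon$ shrinks by a factor between 2 and 4.

**Reading the data.** At every step the machine adds $1/Q$ to each mailbox. In a block of $Q$ undisturbed steps, the signs of $m_x$ reveal $\lfloor Qm_x\rfloor \bmod Q$ at the start of the block. By P1, a burst of $x$ corrupts at most one such reading and changes all later ones, since $2\le Q\mu_x\le Q/10$. By P3, bursts of $x$ are many blocks apart.

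The control stores the latest reading. When it sees a different one, it records a burst, takes the following reading, records the drop modulo $Q$ from the stored value, and stores the new value. After an initial transient, each burst is recorded once, with bounded delay. The drops for $b$ successive bursts sum to within 1 of $bQ\mu_x$. They therefore determine $\lambda_x$ to within $10/(\delta bQ)\le1/b$.

**Reading the tables.** Let $\omega=\sum_{i\ge1}\omega_i4^{-i-1}$ with $\omega_i\in\{1,2\}$. The machine can add $\omega$ to a register $4^{i+2}$ times and count the revolutions. This gives $\omega$ to within $4^{-i-2}$, which determines its first $i$ digits. The digits encode a sequence of finite tables.

Table $n$ contains an integer $b_n$ and an entry for every possible outcome of measuring $b_n$ bursts of each symbol. In round $n$ the machine reads this table, makes requests until the measurement is complete, and loads the corresponding entry, together with $n$ and $n^2$, into counters. By P3, rounds $1,\dots,n$ take at most $t_n$ steps, where $t_n$ depends only on the constants and the first $n$ tables. They take at least $b_n$ steps.

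**Sampling.** Let $q=\Psi_n(p)$. By Eqn. 11, for a sufficiently large constant $a$, the quantity

$$W_x=\big(q(0)Y_x-q(x)Y_0\big)/a$$

equals, up to $O(1)$, a linear form in the counts $s,R_1,\dots,R_k,J_1,\dots,J_k$ with coefficients in $[-1,1]$. By Eqn. 6 and compactness, these coefficients are uniformly continuous functions of $\lambda$.

Choose $b_n\ge2^nt_{n-1}$, with $t_0=1$, so large that the measurement determines the coefficients to within $1/n$. For each outcome, the table lists the coefficients of some $p\in\mathcal D$ consistent with it, rounded to multiples of $1/n$. If there is no such $p$, the entry is arbitrary. This defines the tables recursively, and hence $\omega$.

The sampling phase runs in blocks of $n^2$ steps. For each $x$ the machine keeps a counter $\widehat W_x$, which is zero at the start of a block. For a coefficient $\pm i/n$, it lets $i$ out of every $n$ events of the corresponding kind change $\widehat W_x$ by $\pm1$. This needs no delay, since a stored number can be counted off repeatedly by moving it back and forth between two counters. The machine requests $x$ exactly when $\widehat W_x<0$. After each block it counts all $\widehat W_x$ back to zero. These counters are $O(n^2)$ while $M\ge b_n\ge2^n$, so they do not overflow when $n$ is large.

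The control and the tests just described depend only on $k$ and $\delta$.

**Lemma 2:** In a block that spans $t$ herding steps, the vector of emitted counts is $t\Psi_n(p)+O(n)$. Clearing the counters afterwards takes $O(n)$ steps.

**Proof:** Measure all counts from the start of the block. The coefficients are accurate to $2/n$ and the counts are $O(n^2)$. Passing $i$ out of every $n$ events adds an error of at most $n$ per count. Hence $|\widehat W_x-W_x|\le E$ throughout the block, for some $E=O(n)$.

While $W_x>E$, the symbol $x$ is not requested. By P3 there is at most one burst of $x$ in such a period, so $W_x$ rises by at most $O(1)$.

While $W_x<-E$, the symbol $x$ is always requested. In $s$ such steps, P2, P3 and Eqn. 9 show that $q(0)Y_x$ grows by at least

$$\delta\cdot\frac\delta\gamma\Big(\frac s\nu-1\Big)\ge(T+k)s-O(1).$$

Meanwhile $q(x)Y_0$ grows by at most $(T+k)s$. So $W_x$ falls by at most $O(1)$ in such a period.

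A single machine step changes $W_x$ by $O(1)$. Thus $W_x$ and $\widehat W_x$ are $O(n)$. Since $q(0)\ge\delta$, we get $Y_x=q(x)Y_0/q(0)+O(n)$ for every $x$. Summing over $x$ gives $Y_0/q(0)=t+O(n)$. ∎

**Proof of the Theorem:** Apply section 5 and Lemma 1 to this machine. The model has $T+d+2k$ features, and its weights are bounded by Proposition 3. Each machine step takes between 1 and $O(1)$ herding steps.

Let stage $i$ have window size $\varepsilon_i$, count $M_i$ and last completed round $n(i)$. Then $n(i)\to\infty$. By Lemma 2, the counts emitted in the first $t$ herding steps of this stage are

$$t\,\Psi_{n(i)}(p)+O\big(t/n(i)\big)+O(1/\varepsilon_i). \tag{12}$$

The time elapsed before the stage is of order $\varepsilon_i^{-2}$. So the accumulated errors are negligible, and $P_t$ is within $o(1)$ of the average of the $\Psi_{n(i)}(p)$, weighted by the time spent in each stage. This proves Eqn. 4.

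Next, $n(i)\ge n$ if $M_i\ge t_n$, and $n(i)\le n$ if $M_i<b_{n+1}$. Recall that $M_i$ is of order $1/\varepsilon_i$ and that $b_{n+1}/t_n\to\infty$. For large $n$ there is therefore a run of consecutive stages with index $n$, whose length tends to infinity with $n$. Between this run and the run for $n+1$, only the indices $n$ and $n+1$ occur.

Stage lengths grow geometrically, so $P_t=\Psi_n(p)+o(1)$ at the end of the $n$th run. Until the end of the next run, $P_t$ stays within $o(1)$ of the segment from $\Psi_n(p)$ to $\Psi_{n+1}(p)$. It travels from one end to the other in steps of size $O(1/t)$, so it passes within $o(1)$ of every point of the segment. The two sets of limit points thus coincide.

Finally, suppose the $\Psi_n$ are uniformly computable. The proof of Eqn. 4 needs only $b_n\ge2^n$ and the stated accuracy of the tables. Such tables can be computed from $n$ and the constants of section 5, by using a sufficiently fine rational grid in $\mathcal D$. Put this algorithm into the machine, and let the digits of $\omega$ list the constants, followed by an infinite string of ones. Then $\omega$ is rational, and $\sqrt2$ is the only irrational number used. All remaining choices are finite polyhedral computations over $\mathbb Q(\sqrt2)$. ∎

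## 8 Discussion

Without hidden variables, the pseudo-samples of bounded herding must reproduce fixed moments of the data. With hidden variables the moments still match at rate $O(1/t)$, but this alone says essentially nothing about the visible pseudo-samples. They can follow the maximum entropy distribution, any other estimator covered by the theorem, or no distribution at all. Convergence of time averages, which the questions in [13] aim at, must therefore come from the structure of particular features.

The result concerns what herding can represent and is not a practical algorithm. The hidden space is very large, convergence is slow, the samples come in long runs, and exact real arithmetic is essential. We have not shown that the lower bound on $q(0)$ is necessary. It is also open which estimators arise from restricted Boltzmann machines, and whether they age in the way that the two-bit model of section 3 does.
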